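# MIN–MAX ORDERING WITH A CONVEX PURCHASE COST OR A LIMITED CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An item is reordered in every period, with immediate delivery and backlogging. Only the mean and standard deviation of demand are known. For general convex purchase and inventory costs, we find the min–max long-run average cost and a policy that attains it. The worst case is taken over all real-valued demand sequences whose deviations from the mean are martingale differences with the given unconditional variance.

With linear holding and shortage costs, the value is the minimum of an explicit function of one variable, and a worst demand is driven by a two-state Markov chain. If, in addition, purchases are constrained only by a capacity above the mean demand, we solve the problem in closed form for independent, identically distributed, nonnegative demands. Scarf's theorem is the case of infinite capacity.

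## I. INTRODUCTION

The min–max theory of inventory usually assumes that any quantity can be bought at one unit price. Suppose that a unit left over costs $h>0$, that a unit short costs $p>0$, and that demand is nonnegative with mean $\mu>0$ and standard deviation $\sigma>0$. Scarf [1] showed that the min–max stock level and cost are

$$S=\mu+\frac{(p-h)\sigma}{2\sqrt{hp}}\qquad\text{and}\qquad \sigma\sqrt{hp}\tag{1}$$

when $h\sigma^2\le p\mu^2$, and are $0$ and $p\mu$ otherwise. In his notation, $h$ is the unit cost and $p$ is the price less the cost. In practice, however, a large order may need overtime or a dearer supplier, or may be impossible. One large demand then affects many later periods, and the problem no longer separates into single stages.

Scarf's result has been extended in many directions, including other single-stage models [2] and other moments [3]. Jagannathan [4] gave closed-form min–max policies for the multistage problem with independent demands and linear costs. Later multistage work treats setup costs [5], time consistency [6], demand that is itself a martingale [7], and the optimality of affine policies [8]. Capacities have been studied with deterministic uncertainty sets [9].

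For a known demand distribution, the form of the optimal policy was found by Karlin [10] for convex purchase costs, and by Federgruen and Zipkin [11] for a capacity $C$. In the latter model, Kingman's queueing bound [12] can be added to (1) to give the distribution-free estimate $\sigma\sqrt{hp}+p\sigma^2/(2(C-\mu))$. We shall see that this exceeds the true value for every finite $C$. We know of no earlier exact mean–variance solution of either model.

Our model is as follows. Let $z_t$ be the backlog at the end of period $t$, a negative value meaning stock on hand. With order $q_t$ and demand $D_t$,

$$z_0=0,\qquad z_t=z_{t-1}-q_t+D_t .$$

A *policy* chooses $q_t$ from $D_1,\dots,D_{t-1}$, possibly with independent randomization. Its costs are

$$J_T=\sum_{t=1}^T E\,[c(q_t)+g(z_t)],\qquad J=\limsup_{T\to\infty}J_T/T .$$

We make two assumptions throughout.

- The purchase cost $c:\mathbb R\to[0,\infty]$ is convex, lower semicontinuous, and finite near $\mu$. Forbidden orders have infinite cost.
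- The inventory cost $g:\mathbb R\to[0,\infty)$ is convex and tends to infinity in both directions.

Let $\mathcal M$ be the class of real-valued demand sequences with

$$E[D_t\mid D_1,\dots,D_{t-1}]=\mu,\qquad E(D_t-\mu)^2=\sigma^2 .$$

It contains all independent sequences with these moments. The conditional variance may depend on the past.

In Section II we determine $\inf_{\text{policies}}\sup_{\mathcal M}J$ for all such $c$ and $g$. For $g(z)=\max(pz,-hz)$ it equals

$$\min_{a>0}\left[\frac{\sigma^2}{2a}+\frac{hpa}{2}+\frac{h\,c(\mu+pa)+p\,c(\mu-ha)}{h+p}\right].\tag{2}$$

Under a stated condition, (2) remains exact when demands must be nonnegative. For independent demands and a general convex $c$, we claim only that it is an upper bound.

In Section III we take the same $g$ and a capacity $C>\mu$, with demands drawn independently from one unknown nonnegative distribution. We solve this problem for all values of the parameters, and recover both cases of Scarf's theorem at $C=\infty$. Section IV discusses the solutions. Section V treats several items that share a capacity and have a common shortage cost.

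Several ingredients are borrowed. The upper bound uses a quadratic drift calculation, as in Kingman [12] and in the usual analysis of the subgradient method. The policy is a drift-plus-penalty rule in the sense of Neely [13]. Placing variance in rare large values is a familiar device for extremal queues [14]. The main new step is a demand process, built with Strassen's theorem [15], which shows that no policy can improve on the best quadratic bound.

## II. THE SOLUTION FOR CONVEX COSTS

Write $g$ as a maximum of straight lines,

$$g(z)=\max_{s\in H}\,[sz-b(s)],$$

with the maximum attained at every $z$. One may always use all the supporting lines. The set $H$ contains a negative slope $s_-$ and a positive slope $s_+$. For $a>0$ and real $m$, define

$$F(a,m)=\frac{\sigma^2}{2a}+\sup_{s\in H}\left[c(\mu+as)+\frac{as^2}{2}+ms-b(s)\right],\qquad \Gamma=\inf_{a,m}F(a,m).\tag{3}$$

The function $F$ is lower semicontinuous. Using only $s_-$, $s_+$ and $c\ge0$, we have

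$$F(a,m)\ge \frac{\sigma^2}{2a}+k_1(a+|m|)-k_2\tag{4}$$

for constants $k_1>0$ and $k_2$. Hence the sets $\{F\le\gamma\}$ are compact for real $\gamma$, and $\Gamma$ is attained if it is finite.

That $\Gamma$ is the min–max cost follows from two lemmas.

**Lemma 1.** *Let $V(z)=(z-m)^2/(2a)$, with $a>0$.*

*(i) Let the demands belong to $\mathcal M$. Suppose that the rule $q_t=q(z_{t-1})$ satisfies*

$$g(z)+c(q(z))+V(z-q(z)+\mu)-V(z)\le K<\infty\tag{5}$$

*at every state $z$ that can occur. Then $J\le K+\sigma^2/(2a)$.*

*(ii) If $F(a,m)$ is finite, the rule*

$$q(z)=\arg\min_q\,[c(q)+V(z-q+\mu)]\tag{6}$$

*satisfies (5) for all $z$, with $K=F(a,m)-\sigma^2/(2a)$.*

**Lemma 2.** *Let $a>0$. Let $s_1<\dots<s_\ell$ be slopes in $H$, with probabilities $\pi_j>0$ summing to one, and let $\lambda_j$ be a subgradient of $c$ at $\mu+as_j$. Suppose that*

$$\sum_j\pi_js_j=0,\qquad \sigma^2=a^2\sum_j\pi_j(s_j^2+2s_j\lambda_j).\tag{7}$$

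*Then $\mathcal M$ contains a stationary sequence, with values among the numbers $\mu+a(s_j+\lambda_j-\lambda_i)$, against which every policy has*

$$\liminf_{T\to\infty}\frac{J_T}{T}\ \ge\ \frac{\sigma^2}{2a}+\sum_j\pi_j\left[c(\mu+as_j)+\frac{as_j^2}{2}-b(s_j)\right].\tag{8}$$

We first show how the lemmas settle the problem. If $\Gamma$ is finite, Lemma 1 gives a policy with $J\le\Gamma$ throughout $\mathcal M$.

For the opposite inequality, fix a real $\gamma<\Gamma$. The Moreau envelopes

$$c_N(q)=\min_v\,[c(v)+N(q-v)^2]$$

are nonnegative, convex and continuously differentiable, and they increase pointwise to $c$. For a finite set $H'\subset H$ containing $s_-$ and $s_+$, define $F_{N,H'}$ by (3), with $c_N$ and $H'$ in place of $c$ and $H$.

These functions are continuous and satisfy (4). They increase with $N$ and $H'$, and their supremum is $F$. The compact sets $\{F_{N,H'}\le\gamma\}$ therefore form a downward directed family with empty intersection. So one of them is empty, and for that pair $\min F_{N,H'}>\gamma$.

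This $F_{N,H'}$ is a maximum of finitely many continuously differentiable functions of $(a,m)$. At its minimizer, some convex combination of the gradients of the active functions vanishes. Let $\pi_j$ be the positive weights in that combination, and put $\lambda_j=c_N'(\mu+as_j)$. The $m$-component and the $a$-component of the gradient equation are the two equations (7). The right side of (8), formed with $c_N$, equals $\min F_{N,H'}$.

Lemma 2 now gives a demand sequence against which every policy costs more than $\gamma$ under $c_N$, and hence also under $c\ge c_N$. Since $\gamma<\Gamma$ was arbitrary, it remains only to prove the lemmas.

In both proofs we write

$$w_t=D_t-\mu,\qquad y_t=z_{t-1}-q_t+\mu .$$

Thus $z_t=y_t+w_t$, and $y_t$ is known before $D_t$ occurs.

*Proof of Lemma 1.* By (5), $V(y_t)\le V(z_{t-1})+K$, so by induction all $y_t$ and $z_t$ are square integrable. Since $w_t$ has conditional mean zero,

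$$EV(z_t)=EV(y_t)+\frac{\sigma^2}{2a}.$$

Consequently

$$E[g(z_{t-1})+c(q_t)]\le K+\frac{\sigma^2}{2a}+EV(z_{t-1})-EV(z_t).$$

Summing over $t\le T+1$ gives $J_T\le (T+1)(K+\sigma^2/(2a))+V(0)$, which proves (i).

For (ii), the minimizer in (6) exists, is unique, and is continuous in $z$. Given $z$, choose $s\in H$ with $g(z)=sz-b(s)$, and compare $q(z)$ with the order $\mu+as$. The left side of (5) is at most

$$sz-b(s)+c(\mu+as)+V(z-as)-V(z)=c(\mu+as)+\frac{as^2}{2}+ms-b(s).\qquad\blacksquare$$

*Proof of Lemma 2.* We begin by constructing the demands. The $\lambda_j$ are nondecreasing, because $c$ is convex. For any convex $\psi:\mathbb R\to\mathbb R$, with right derivative $\psi'$,

$$\sum_j\pi_j\psi(\lambda_j+s_j)-\sum_j\pi_j\psi(\lambda_j)\ \ge\ \sum_j\pi_j\psi'(\lambda_j)s_j\ \ge\ 0 .$$

The last step is Chebyshev's inequality for two nondecreasing sequences, together with $\sum\pi_js_j=0$.

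Strassen's theorem [15] states that if $X,Y$ are integrable and $E\psi(X)\le E\psi(Y)$ for all convex $\psi$, then they can be coupled so that $E[Y\mid X]=X$. Apply it to the variables $X$ and $Y$ that take the values $\lambda_j$ and $\lambda_j+s_j$, respectively, with probabilities $\pi_j$. The values $\lambda_j+s_j$ are distinct. So

$$P_{ij}=\Pr(Y=\lambda_j+s_j\mid X=\lambda_i)$$

is a transition matrix with

$$\pi P=\pi,\qquad \sum_jP_{ij}(\lambda_j+s_j)=\lambda_i .$$

Let $I_0,I_1,\dots$ be the stationary Markov chain with this matrix and marginal law $\pi$. Put

$$\xi_t=s_{I_t},\qquad \eta_t=\lambda_{I_t},\qquad D_t=\mu+a(\xi_t+\eta_t-\eta_{t-1}).$$

Then $w_t$ has mean zero given $I_0,\dots,I_{t-1}$. By (7),

$$Ew_t^2=a^2\left[E(\xi_t+\eta_t)^2-E\eta_{t-1}^2\right]=\sigma^2 .$$

Thus the sequence belongs to $\mathcal M$.

Now take any policy, even one that observes the past of the chain, and any $T$ with $J_T<\infty$. Since $g$ grows at least linearly, $z_t$ and $y_t$ are integrable for $t\le T$. We have

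$$c(q_t)\ge c(\mu+a\xi_{t-1})+\eta_{t-1}(z_{t-1}-y_t-a\xi_{t-1}),\qquad g(z_t)\ge\xi_tz_t-b(\xi_t).$$

We also have

$$E[(\xi_t+\eta_t)z_t]=E[(\eta_{t-1}+w_t/a)(y_t+w_t)]=E[\eta_{t-1}y_t]+\frac{\sigma^2}{a},$$

while (7) gives $aE[\xi_t\eta_t]=\sigma^2/(2a)-aE\xi_t^2/2$.

Add the two inequalities, take expectations, and use these identities. The terms in $y_t$ cancel. Writing $\beta$ for the right side of (8), we obtain

$$E[c(q_t)+g(z_t)]\ge\beta+E[\eta_{t-1}z_{t-1}]-E[\eta_tz_t].$$

Choose $L$ so that $|\lambda_jz|\le L(1+g(z))$ for all $j$ and $z$. Summation gives

$$J_T\ge T\beta-L(1+J_T-J_{T-1}).$$

The deficit $d_T=T\beta-J_T$ therefore satisfies

$$(1+L)d_T\le Ld_{T-1}+L(1+|\beta|),\qquad d_0=0.$$

By induction $d_T\le L(1+|\beta|)$, which proves (8). $\blacksquare$

We next carry out the minimization for $g(z)=\max(pz,-hz)$. Here $H=\{-h,p\}$ and $b=0$. For fixed $a$ with $c(\mu+pa)$ and $c(\mu-ha)$ finite, the best $m$ makes the two expressions in (3) equal. This gives $m=\mu-S-a\bar c$, where

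$$S=\mu+\frac{(p-h)a}{2},\qquad \bar c=\frac{c(\mu+pa)-c(\mu-ha)}{(h+p)a}.\tag{9}$$

Substitution yields the function in (2), which is strictly convex in $a$ where finite. At its minimizer, the rule (6) becomes

$$q(z)=\arg\min_q\left[c(q)-\bar c\,q+\frac{(q-z-S)^2}{2a}\right].\tag{10}$$

In this case no approximation of $c$ is needed. All terms of (2) are finite for small $a>0$, so the subdifferential of their sum is the sum of their subdifferentials [16, Theorem 23.8]. At the minimizer there are therefore subgradients $\lambda_+$ and $\lambda_-$ of $c$, at $\mu+pa$ and $\mu-ha$, such that

$$\sigma^2=hpa^2\left(1+\frac{2\Delta}{h+p}\right),\qquad \Delta=\lambda_+-\lambda_-\ge0.\tag{11}$$

This is (7), with probabilities $h/(h+p)$ and $p/(h+p)$ on the slopes $p$ and $-h$. Lemma 2 applies directly, and the demands it constructs are at least $\mu-a(h+\Delta)$.

We collect what has been proved.

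**THEOREM 1.** *For $c$ and $g$ as in Section I, and $\Gamma$ as in (3),*

$$\inf_{\text{policies}}\ \sup_{\mathcal M}\ J\ =\ \sup_{\mathcal M}\ \inf_{\text{policies}}\ J\ =\ \Gamma .$$

*If $\Gamma$ is finite, the rule (6), taken at a minimizer of $F$, is a min–max policy.*

**THEOREM 2.** *For $g(z)=\max(pz,-hz)$, the value $\Gamma$ is given by (2), and (10) is a min–max policy. A single sequence in $\mathcal M$, driven by a two-state Markov chain, forces every policy to pay at least $\Gamma$. If $a(h+\Delta)\le\mu$, with $a$ and $\Delta$ as in (11), the same statements hold when demands are required to be nonnegative.*

The last condition has a simple sufficient form. Suppose that $c$ is finite on $[0,\infty)$, that its slopes on $(0,\infty)$ differ by at most $e>0$, and that

$$\sigma(h+e)\le\mu\sqrt{hp}.\tag{12}$$

Then (11) gives $a\le\mu/(h+e)$. Hence $\mu-ha>0$ and $\Delta\le e$, so the condition holds. At $e=0$, (12) is Scarf's condition for (1).

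## III. THE SOLUTION FOR A CAPACITY AND INDEPENDENT DEMANDS

Let $g(z)=\max(pz,-hz)$. Let $c=0$ on $[0,C]$ and $c=\infty$ elsewhere, where $\mu<C\le\infty$. As is customary with backlogging, we omit the constant unit price. Let $\mathcal I$ be the class of independent, identically distributed, nonnegative demand sequences with mean $\mu$ and variance $\sigma^2$.

Write $\delta=C-\mu$, read $1/\infty$ as $0$, and define

$$a=\min\left(\frac{\sigma}{\sqrt{hp}},\ \frac{\delta}{p},\ \frac{\mu}{h}\right),\qquad v=\sigma^2-hpa^2,\qquad G=hpa+\frac{pv}{2\delta}.\tag{13}$$

We shall show that $G$ is the min–max cost over $\mathcal I$. The demands of Lemma 2 are in general dependent, so a different lower bound is required.

**Lemma 3.** *For every $\gamma<G$ there is a sequence in $\mathcal I$ against which every policy has $J>\gamma$.*

Granting this, we need only find a policy that guarantees $G$. We order up to a level $S$, as far as the capacity permits:

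$$q(z)=\min\big(C,\ (S+z)^+\big).\tag{14}$$

**Case 1.** $\min(\sigma/\sqrt{hp},\ \delta/p)\le\mu/h$.

The function in (2) is $\sigma^2/(2a)+hpa/2$, restricted to $a\le\min(\delta/p,\mu/h)$. Its minimizer is the $a$ of (13), and its minimum is $hpa+v/(2a)$. This equals $G$, because either $v=0$ or $a=\delta/p$. The rule (10) is (14) with $S=\mu+(p-h)a/2$, so Theorem 2 gives $J\le G$.

**Case 2.** $\min(\sigma/\sqrt{hp},\ \delta/p)>\mu/h$, so that $a=\mu/h$.

If $C=\infty$, take $S=0$. Then $z_t=D_t$ and $J=p\mu=G$.

If $C$ is finite, put

$$\kappa=\frac{p}{2\delta},\qquad B=\mu+pa=(h+p)a,\qquad S=\frac{\kappa B^2}{h+p},\qquad V(z)=\kappa(z+S-B+\delta)^2 .$$

Under (14), with nonnegative demands, the quantity $u=z+S$ is never negative. For $0\le u\le C$, the left side of (5) is

$$\max\{p(u-S),\ h(S-u)\}-\kappa(u-B+\delta)^2+\kappa(\delta-pa)^2 .$$

This is the larger of two concave quadratics in $u$. The first is greatest at $u=B$. The second has derivative $(h+p)(pa/\delta-1)<0$ at $u=0$, so on $u\ge0$ it is greatest at $0$. By the choice of $S$, the two greatest values are equal. Their common value is

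$$K=p(B-S)-\kappa\delta^2+\kappa(\delta-pa)^2=hpa-\kappa hpa^2 .$$

For $u\ge C$, the left side of (5) is $g(z)+V(z-\delta)-V(z)$. Its slope is at most $p-2\kappa\delta=0$, so it remains at most $K$. Lemma 1(i), with $\kappa$ as the leading coefficient of $V$, gives $J\le K+\kappa\sigma^2=G$.

*Proof of Lemma 3.* Let $\xi$ equal $p$ with probability $h/(h+p)$, and $-h$ otherwise. Then $X=\mu+a\xi$ is nonnegative, with mean $\mu$ and variance $hpa^2\le\sigma^2$. For every real $y$ and $\theta>0$,

$$Eg(y+\theta X)\ge E[\xi(y+\theta X)]=\theta hpa.\tag{15}$$

Let each period independently be a *surge* with a small probability $\varepsilon$. Demand equals $M$ in a surge, and is otherwise an independent copy of $\theta X$, where

$$\theta=\frac{\mu-\varepsilon M}{(1-\varepsilon)\mu}.$$

The mean is then $\mu$. The second moment is at most $\mu^2+\sigma^2$ when $M=\mu$, and at least $\mu^2+\sigma^2$ when $M=\sqrt{(\mu^2+\sigma^2)/\varepsilon}$. Choose $M$ between these values so that the variance is exactly $\sigma^2$. As $\varepsilon\to0$,

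$$\varepsilon M\to0,\qquad\theta\to1,\qquad\varepsilon M^2\to v.$$

In particular the sequence lies in $\mathcal I$ for small $\varepsilon$. If $C=\infty$, then (15) gives $J\ge(1-\varepsilon)\theta hpa$, which tends to $G$. Assume from now on that $C$ is finite.

Fix a policy. Put $N=\lfloor M/\delta\rfloor$, $\delta'=C-\theta\mu$ and $g_t=Eg(z_t)$. For $t>N$, consider the following disjoint events:

- $U$: there is no surge in periods $t-N,\dots,t$.
- $U_k$, for $0\le k<N$: the last surge up to and including period $t$ is in period $t-k$.

Conditioning on the past and using (15), we get

$$E[g(z_t);U]\ge(1-\varepsilon)^{N+1}\theta hpa.$$

On $U_k$, the capacity implies

$$z_t\ge z_{t-k-1}+M-C+\sum_{j=t-k+1}^t(D_j-C).$$

Moreover $z_{t-k-1}$ is independent of $U_k$. Since $g(z)\ge pz$,

$$E[g(z_t);U_k]\ge p\varepsilon(1-\varepsilon)^k\,[Ez_{t-k-1}+M-C-k\delta'].$$

Since $g(z)\ge-hz$, we also have $Ez_j\ge-g_j/h$. Adding the contributions of all the events gives

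$$g_t+\frac{p\varepsilon}{h}\sum_{k<N}g_{t-k-1}\ \ge\ R_\varepsilon,$$

where

$$R_\varepsilon=(1-\varepsilon)^{N+1}\theta hpa+p\varepsilon\sum_{k<N}(1-\varepsilon)^k(M-C-k\delta').$$

Summing over $N<t\le T$ shows that every policy satisfies

$$(1+p\varepsilon N/h)\,J_T\ge(T-N)R_\varepsilon,\qquad\text{so that}\qquad J\ge\frac{R_\varepsilon}{1+p\varepsilon N/h}.$$

As $\varepsilon\to0$, we have $\varepsilon N\to0$ and $\delta'\to\delta$. The terms $M-C-k\delta'$ are $O(M)$, and $\varepsilon NM$ is bounded. Hence replacing $(1-\varepsilon)^k$ by $1$ changes $R_\varepsilon$ by $o(1)$. Finally,

$$\varepsilon\sum_{k<N}(M-C-k\delta')=\varepsilon N(M-C)-\frac{\varepsilon\delta'N(N-1)}{2}\ \longrightarrow\ \frac{v}{2\delta}.$$

Thus the lower bound tends to $G$. $\blacksquare$

The outcome of this section is the following.

**THEOREM 3.** *Let $g(z)=\max(pz,-hz)$, and let orders be confined to $[0,C]$, with $\mu<C\le\infty$ and no further purchase cost. With $a$ and $G$ as in (13),*

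$$\inf_{\text{policies}}\ \sup_{\mathcal I}\ J\ =\ \sup_{\mathcal I}\ \inf_{\text{policies}}\ J\ =\ G.$$

*The rule (14) is a min–max policy, with $S$ taken from the first applicable row below. It guarantees $G$ against every nonnegative sequence in $\mathcal M$.*

| Case | Level $S$ | Cost $G$ |
|---|---|---|
| $a=\dfrac{\sigma}{\sqrt{hp}}$ | $\mu+\dfrac{(p-h)\sigma}{2\sqrt{hp}}$ | $\sigma\sqrt{hp}$ |
| $a=\dfrac{\delta}{p}$ | $\mu+\dfrac{(p-h)\delta}{2p}$ | $\dfrac{p\sigma^2}{2\delta}+\dfrac{h\delta}{2}$ |
| $a=\dfrac{\mu}{h}$ | $\dfrac{p(h+p)\mu^2}{2\delta h^2}$ | $p\mu+\dfrac{p}{2\delta}\left(\sigma^2-\dfrac{p\mu^2}{h}\right)$ |

When $C=\infty$, ordering up to $S\ge0$ costs $Eg(D_1-S)$ in every period, which is the single-stage objective. The first and third rows are then the two cases of Scarf's theorem.

## IV. SOME CONSEQUENCES OF THE SOLUTIONS

In this section $g(z)=\max(pz,-hz)$.

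1. **Two order sizes suffice.** In the setting of Theorem 2, order $\mu+pa$ when there is a backlog and $\mu-ha$ otherwise. This is the comparison rule in the proof of Lemma 1, so it too guarantees $\Gamma$. A min–max policy thus needs to observe only the sign of the inventory.

2. **A finite capacity can be as good as an infinite one.** When $h\sigma^2\le p\mu^2$, Theorem 3 shows that Scarf's cost $\sigma\sqrt{hp}$ can be guaranteed exactly when $C\ge\mu+\sigma\sqrt{p/h}$. This is so although demand may exceed $C$ by any amount.

3. **The best capacity is explicit.** Suppose that in Theorem 3 a unit of capacity costs $k>0$ per period. The function $G$ is continuously differentiable in $\delta$, with
$$\frac{dG}{d\delta}=-\frac{pv}{2\delta^2}.\tag{16}$$
This derivative is nondecreasing, so $G$ is convex. If $h\sigma\le\mu\sqrt{p(h+2k)}$, it equals $-k$ at a point of the second row. The best capacity and the total cost are then
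$$C=\mu+\sigma\sqrt{\frac{p}{h+2k}},\qquad kC+G=k\mu+\sigma\sqrt{p(h+2k)}.$$

4. **Overtime has a closed form.** Let $c(q)=c_0q+e(q-C)^+$ for $q\ge0$, where $c_0\ge0$, $e>0$ and $\delta=C-\mu\ge0$. Assume (12), and put $R=hp\,(1+2e/(h+p))$. Minimizing (2) gives the value over $\mathcal M$, and also over its nonnegative members:
$$\Gamma-c_0\mu=\begin{cases}\sigma\sqrt{hp}, & \delta\ge p\sigma/\sqrt{hp},\\[4pt] \dfrac{p\sigma^2}{2\delta}+\dfrac{h\delta}{2}, & p\sigma/\sqrt R\le\delta\le p\sigma/\sqrt{hp},\\[8pt] \sigma\sqrt R-\dfrac{eh\delta}{h+p}, & \delta\le p\sigma/\sqrt R.\end{cases}$$

It is natural to ask what the policy of Theorem 3 loses under an ordinary distribution. For exponential demand with mean one, $z_t+S$ follows the recursion for the sojourn time in a $D/M/1$ queue. Its stationary law is exponential with mean $\tau$, where $1-1/\tau=\exp(-C/\tau)$. The level $S\ge0$ therefore costs

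$$h(S-\tau)+(h+p)\,\tau\exp(-S/\tau).$$

The table gives rounded values for $\mu=\sigma=h=1$ and $p=4$.

| $C$ | Min–max level | Guarantee $G$ | Cost of that level, exponential demand | Best level, exponential demand | Cost of the best level |
|---|---|---|---|---|---|
| $\infty$ | 1.75 | 2.00 | 1.62 | 1.61 | 1.61 |
| 3 | 1.75 | 2.00 | 1.71 | 1.71 | 1.71 |
| 2 | 1.38 | 2.50 | 2.22 | 2.02 | 2.02 |
| 1.5 | 1.19 | 4.25 | 3.77 | 2.76 | 2.76 |
| 1.25 | 1.09 | 8.13 | 7.37 | 4.33 | 4.33 |

With ample capacity the two policies are close. As capacity tightens, the exponential level rises while the min–max level falls. Lemma 3 explains the difference: the worst distributions then put most of their variance into surges so rare and so large that it does not pay to hold stock against them. With tight capacity, information about the tail of demand can therefore be worth a great deal.

## V. THE RESULT WITH SEVERAL ITEMS

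Suppose that $n$ items share a finite capacity, so that the orders satisfy $q_{it}\ge0$ and $\sum_iq_{it}\le C$. Item $i$ has holding cost $h_i>0$, and all items have the same shortage cost $p$. The demand vectors are nonnegative, and are independent and identically distributed over time. Only the means $\mu_i>0$ and standard deviations $\sigma_i>0$ are known, so the dependence between items is arbitrary.

Assume that $\delta=C-\sum\mu_i>0$. Let $G_i(\delta_i)$ be the value (13) for item $i$ with spare capacity $\delta_i$.

**THEOREM 4.** *Under these assumptions, the min–max average cost is*

$$\min\left\{\sum_iG_i(\delta_i):\ \delta_i>0,\ \sum_i\delta_i=\delta\right\}.$$

*It is attained by reserving the capacity $\mu_i+\delta_i$ for item $i$, at a minimizing allocation, and using the policy of Theorem 3 for each item.*

*Proof.* Each $G_i$ tends to infinity at zero, so the minimum is attained. Theorem 3 shows that the stated policy guarantees it.

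Let $a_i$ and $v_i$ be given by (13) at the minimizing allocation. By (16), the ratio $v_i/\delta_i^2$ is the same for all $i$. Hence

$$\sum_i\frac{v_i}{\delta_i}=\frac1\delta\Big(\sum_i\sqrt{v_i}\Big)^2 .$$

Give each item the demand distribution constructed in Lemma 3, with parameters $M_i$ and $\theta_i$ and a common $\varepsilon$. Let all items surge in the same periods. The total surge $M=\sum M_i$ satisfies $\varepsilon M\to0$ and $\varepsilon M^2\to(\sum\sqrt{v_i})^2$.

Now repeat the proof of that lemma, with $g_t$ the expected total cost and $\delta'=C-\sum\theta_i\mu_i$. On $U$, apply (15) to each item. On $U_k$, apply the capacity inequality to the total backlog $Z$, noting that the total cost is at least $pZ$ and at least $-(\min_ih_i)Z$. The resulting lower bound holds for every policy. As $\varepsilon\to0$ it tends to

$$\sum_ih_ipa_i+\frac{p}{2\delta}\Big(\sum_i\sqrt{v_i}\Big)^2=\sum_iG_i(\delta_i).\qquad\blacksquare$$

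With a common shortage cost, the freedom to move capacity among the items from period to period thus has no value in the worst case.
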